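\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The sample complexity of testing a Gaussian mean\\ with unknown covariance, instance by instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

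\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent $\cN(\mu,\Sigma)$ vectors in $\R^d$, with both parameters unknown, and test the hypothesis $\|\mu\|\le\eta$. We determine how many observations are needed to reject it at each individual pair $(\mu,\Sigma)$ when the eigenvectors of $\Sigma$ are not given. The answer is an explicit formula, with no assumption on the dimension, the spectrum or the direction of $\mu$. It is sharp up to constant factors in $n$ and $\eta$, and up to an arbitrarily small fixed relative perturbation of the spectrum. The formula involves a resolution limit $\tau$, defined by $\sum_j\min(1,\lambda_j^2/\tau^2)=n$. Above $\tau$, the bands of the spectrum can be used as if they were known. Below $\tau$, only the Euclidean norm of the signal counts. In particular, for $\eta=0$ and $n\lesssim d_*=\tr\Sigma^2/\|\Sigma\|_\op^2$, the usual U-statistic is rate optimal at every $\mu$ among rotation invariant tests, while beyond $d_*$ it can lose a power of the dimension. For $\eta=0$ we also give a single test which attains the complexity of every instance up to a factor $B^{1/4}$, where $B$ is at most logarithmic in the condition number, and we show that this factor is unavoidable.
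\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent with law $\cN(\mu,\Sigma)$ on $\R^d$, where $\Sigma$ is positive definite. For a given $\eta\ge0$ we wish to test
\begin{equation}\label{eq:problem}
(H_0(\eta)):\ \|\mu\|\le\eta,\qquad\text{against}\qquad \|\mu\|>\eta .
\end{equation}
A test has \emph{level $\alpha$} if it rejects with probability at most $\alpha$ for all $\|\mu\|\le\eta$ and all $\Sigma$. We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$, $\mu_j$ for the coordinates of $\mu$ in an orthonormal eigenbasis, and $\|\cdot\|_2$ for the Frobenius norm.

Blanchard and Fermanian (2021) found the separation distance of this problem for each fixed $\Sigma$, in the worst case over the direction of $\mu$. For $\eta=0$, every direction is detectable if and only if $n\|\mu\|^2\gtrsim\|\Sigma\|_2$. They point out that testing and estimation are governed by two different effective dimensions,
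\[
d_*=\tr\Sigma^2/\lambda_1^2\qquad\text{and}\qquad d_e=\tr\Sigma/\lambda_1\ \ge\ d_* .
\]
They also show that the test can be calibrated without knowing $\Sigma$ when $n\gtrsim d_e$.

In the worst case, then, ignorance of $\Sigma$ costs nothing. At a particular alternative the situation is different. If $\Sigma$ were known, a mean lying in directions of small variance, or in a small eigenspace, could be detected far below the worst-case distance. When $\Sigma$ is unknown these directions must be learned from the same $n$ observations, and $n$ may be much smaller than $d$. The purpose of this paper is to determine, for every $(\mu,\Sigma)$, how much of the gain survives.

\subsection{Relation to minimax detection with known covariance}

Detection in the Gaussian sequence model is treated in the monograph of Ingster and Suslina (2003). Nonasymptotic rates are due to Baraud (2002) for isotropic noise, to Laurent, Loubes and Marteau (2012) for heteroscedastic noise, and to Blanchard, Carpentier and Gutzeit (2018) for $\eta>0$. The lower bounds of this literature, like that of Blanchard and Fermanian, give $\Sigma$ to the statistician and draw the signs of the $\mu_j$ at random. We use this device too. By itself it cannot measure the cost of learning $\Sigma$, which requires a different argument.

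\subsection{Relation to covariance-adjusted tests}

The statistics of Dempster (1958), Bai and Saranadasa (1996) and Chen and Qin (2010) estimate $\|\mu\|^2$ and use the covariance only for calibration. Hotelling's statistic whitens the data completely and requires $n>d$. Intermediate proposals include random projections (Lopes, Jacob and Wainwright, 2011), ridge regularization (Li et al., 2020), removal of a fixed number of strong principal components (Aoshima and Yata, 2018), and spectral regularization of kernel tests (Hagrass, Sriperumbudur and Li, 2024).

Two works are particularly close to our question. Li et al.\ (2020) optimize the power within the ridge family when $d/n$ converges. Wang (2027) considers a spiked covariance and shifts orthogonal to the spikes. That paper finds the asymptotic maximin power of tests based on one nonnegative quadratic form, and shows that negative weights recover the known-covariance power when the number of spikes is $o(\sqrt n)$. These results have exact asymptotic constants, which ours do not. Ours are nonasymptotic, and they concern all tests, all spectra and all directions of the mean.

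Our tests use the matrix of inner products between two independent subsamples. This is the cross-data matrix introduced by Yata and Aoshima (2010) for principal component analysis. The way we subtract principal components is akin to the negative weights just mentioned, and to negative ridge regression (Tsigler and Bartlett, 2023).

\subsection{Relation to instance optimality and to random matrices}

Valiant and Valiant (2017) determined the complexity of identity testing for each discrete distribution. Our aim is similar. As in the local theory of Cai and Low (2015), we compare a procedure at one instance with the best procedure tailored to that instance and to nearby ones.

The lower bound is a statement about Gram matrices. The resolution limit plays the role, for an arbitrary spectrum, of the threshold of Baik, Ben Arous and P\'ech\'e (2005). Second moment bounds below that threshold are classical for isotropic noise; see also the likelihood ratio analysis of Onatski, Moreira and Hallin (2013). Anisotropic Wishart matrices have been compared with Gaussian ensembles by Brennan, Bresler and Huang (2024). Such an approximation requires $d\gg n^3$ even in the isotropic case, whereas we need to work down to $d_*\asymp n$.

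\subsection{Overview of contributions}

Consider $\eta=0$, and let $\tau$ solve $\sum_j\min(1,\lambda_j^2/\tau^2)=n$. Cut the spectrum into geometric bands $[q^b,q^{b+1})$. Let $E_b$ be the squared norm of the part of $\mu$ in band $b$, and $k_b$ the number of eigenvalues near that band. Informally, $\mu$ can be detected if and only if
\begin{equation}\label{eq:informal}
\Bigg(\sum_{b:\,q^b>\tau}\frac{E_b^2}{q^{2b}k_b}\Bigg)^{1/2}+\frac1{\tau\sqrt n}\sum_{b:\,q^b\le\tau}E_b\ \gtrsim\ \frac1n .
\end{equation}
Theorem~\ref{thm:lower} is the underlying lower bound. It holds even for a statistician who knows $(\mu,\Sigma)$ up to a rotation. Theorem~\ref{thm:main} is the precise two-sided form of \eqref{eq:informal}, extended to $\eta\ge0$. Theorem~\ref{thm:adapt} gives the price of using one test for all instances.

One consequence is a second meaning for $d_*$. It is the sample size below which the covariance structure cannot improve the order of the detection distance. This threshold can be smaller than $d_e$ by a power of the dimension.

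\subsection{Organization of the paper}

Section~\ref{sse:lower} states the lower bound and Section~\ref{sse:local} the characterization of the sample complexity. The tests are defined in Section~\ref{sse:tests}, and adaptation is treated in Section~\ref{sse:adapt}. Section~\ref{se:proofs} contains the proofs.

\section{Main results}

\subsection{A lower bound at every instance}\label{sse:lower}

For $U$ orthogonal, we call $(U\mu,U\Sigma U^T)$ a \emph{rotation} of $(\mu,\Sigma)$. A test is \emph{rotation invariant} if it depends on the data only through the inner products $\langle X_i,X_j\rangle$. Such a test has the same power at all rotations of an instance. Empty sums are zero, whatever factor multiplies them.

\begin{theorem}\label{thm:lower}
There are numerical constants $C_0,C$ with the following property. Let $\tau\ge0$ satisfy
\[
F^2:=\sum_{j=1}^d\min(\lambda_j,\tau)^2\ \ge\ C_0\,n\tau^2 ,
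\]
and let $\cR\subset\{1,\dots,d\}$ satisfy $\sum_{j\notin\cR}\mu_j^2\le\eta^2$. For every level $\alpha$ test of $(H_0(\eta))$, the power averaged over a uniformly random rotation of $(\mu,\Sigma)$ is at most
\begin{equation}\label{eq:lower}
\alpha+Cn\Bigg[\bigg(\sum_{j\in\cR,\ \lambda_j>\tau}\frac{\mu_j^4}{\lambda_j^2}\bigg)^{1/2}+\frac1F\sum_{j\in\cR,\ \lambda_j\le\tau}\mu_j^2\Bigg].
\end{equation}
\end{theorem}

For $\tau=0$ this is the classical bound for known covariance. The new term is the second one. It does not grow when the variances $\lambda_j\le\tau$ that carry the signal tend to zero. Taking $\tau=\lambda_1$ gives the following.

\begin{corollary}\label{cor:dstar}
If $n\le d_*/C_0$, every rotation invariant level $\alpha$ test of $\mu=0$ has power at most $\alpha+Cn\|\mu\|^2/\|\Sigma\|_2$ at every $\mu\in\R^d$.
\end{corollary}

Thus for $n\le d_*/C_0$ the worst-case rate of Blanchard and Fermanian is the rate in every direction.

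\subsection{The local sample complexity}\label{sse:local}

Up to rotation, an instance is determined by its eigenvalues and by the measure $\sum_j\mu_j^2\delta_{\lambda_j}$. We suppose that the statistician is told both approximately.

\begin{definition}[Neighborhood]
For $\kappa\ge1$, let $\cV_\kappa(\mu,\Sigma)$ be the set of pairs $(\mu',\Sigma')$ with the following two properties. First, $\lambda'_j/\lambda_j\in[\kappa^{-1},\kappa]$ for all $j$. Second, the measures $\sum_j\mu_j^2\delta_{\lambda_j}$ and $\sum_j\mu_j'^2\delta_{\lambda'_j}$ have a coupling supported on pairs of points whose ratio is in $[\kappa^{-1},\kappa]$.
\end{definition}

All elements of $\cV_\kappa(\mu,\Sigma)$ have $\|\mu'\|=\|\mu\|$, and $\cV_1(\mu,\Sigma)$ is the set of rotations.

Fix $q\in(1,2]$. For $b\in\mathbb Z$, \emph{band $b$} is the interval $[q^b,q^{b+1})$. It is \emph{occupied} if it contains an eigenvalue. For occupied bands put
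\[
E_b=\sum_{j:\ q^b\le\lambda_j<q^{b+1}}\mu_j^2,\qquad k_b=\#\{j:\ q^{b-4}\le\lambda_j<q^{b+5}\}.
\]

\begin{definition}[Resolution limit and complexity]\label{def:nq}
For an integer $1\le r<d$, let $\tau(r)$ be the positive solution of $\sum_j\min(\lambda_j,\tau)^2=r\tau^2$. For $r\ge d$ let $\tau(r)=0$. Put
\[
S(r)=\min_{\cR}\Bigg[\bigg(\sum_{b\in\cR,\ q^b>\tau(r)}\frac{E_b^2}{q^{2b}k_b}\bigg)^{1/2}+\frac1{\sqrt r\,\tau(r)}\sum_{b\in\cR,\ q^b\le\tau(r)}E_b\Bigg],
\]
where $\cR$ ranges over the sets of occupied bands such that $\sum_{b\notin\cR}E_b\le\eta^2$. Finally,
\[
n_q(\mu,\Sigma,\eta)=\inf\{r\ge1:\ rS(r)\ge1\}.
\]
\end{definition}

For $\eta=0$ the minimum is attained by taking all bands, as in \eqref{eq:informal}. The complexity is finite exactly when $\|\mu\|>\eta$. Here is our main result.

\begin{theorem}\label{thm:main}
Let $q\in(1,2]$ and $\alpha\in(0,1/2)$. The following holds for all $n$, $d$, $\mu$, $\Sigma$ and $\eta\ge0$.
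\begin{enumerate}
\item[(i)] Every level $\alpha$ test $T$ of $(H_0(\eta))$ satisfies
\[
\inf_{(\mu',\Sigma')\in\cV_{q^5}(\mu,\Sigma)}\Prob_{\mu',\Sigma'}(T=1)\le\alpha+\frac{Cn}{n_q(\mu,\Sigma,\eta)} .
\]
\item[(ii)] If $n\ge C_{q,\alpha}\,n_q(\mu,\Sigma,C_q\eta)$, there is a rotation invariant level $\alpha$ test of $(H_0(\eta))$ whose power is at least $1-\alpha$ on all of $\cV_q(\mu,\Sigma)$.
\end{enumerate}
The constant $C$ is numerical, and the other constants depend only on their subscripts.
\end{theorem}

We give two examples, with $q=2$ and $\eta=0$.

\paragraph{One spike.} Let $\lambda_1=s$ be a power of two with $32\le s\le\sqrt d$, let the other eigenvalues equal $1$, and let $\mu$ be parallel to the first eigenvector. Then $d_*\asymp d/s^2$ and $d_e\asymp d/s$. We have $S(r)=\|\mu\|^2/\|\Sigma\|_2$ for $r\le d_*$, and $S(r)=\|\mu\|^2/s$ for $r>d_*$. Hence
\[
n_q\asymp1\vee\min\bigg\{\frac{\sqrt d}{\|\mu\|^2},\ \max\Big(d_*,\frac s{\|\mu\|^2}\Big)\bigg\}.
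\]
At $n\asymp d_*$ the detectable norm drops by a factor $d_*^{1/4}$, to its value for a \emph{known} direction. This happens long before $n\asymp d_e$, the size at which the leading empirical eigenvector starts to align with the true one (Paul, 2007).

\paragraph{Polynomial decay.} Let $\lambda_j=j^{-\gamma}$ with $\gamma>1/2$, and let $\mu$ be parallel to the $k$-th eigenvector. With constants depending on $\gamma$, we find $S(r)\asymp\|\mu\|^2\min(r,k)^{\gamma-1/2}$. The detectable squared norm is therefore of order $n^{-1}\min(n,k)^{1/2-\gamma}$. It improves on the worst-case rate $n^{-1}$ as $k$ grows, and saturates at $n^{-\gamma-1/2}$.

\paragraph{Remark.} Consider two samples of sizes $n_1,n_2$, with means $\mu,\nu$ and common covariance $\Sigma$. The data modulo a common translation are equivalent to $n_1+n_2-1$ independent $\cN(a(\mu-\nu),\Sigma)$ vectors, where $a^2=n_1n_2/((n_1+n_2)(n_1+n_2-1))$. All our statements therefore apply to translation invariant two-sample tests.

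\subsection{The test statistics}\label{sse:tests}

We first work with a block of $8m$ observations. Normalized differences of the first $4m$ give two $m\times d$ matrices $Z_1,Z_2$ with independent $\cN(0,\Sigma)$ rows. Normalized sums of the others give independent vectors $Y_1,\dots,Y_4$ with law $\cN(\sqrt m\,\mu,\Sigma)$. Take a singular value decomposition
\[
M=\frac1mZ_1Z_2^T=\sum_{i=1}^m\sigma_iu_iv_i^T,\qquad\sigma_1\ge\dots\ge\sigma_m .
\]
Put $\epsilon=(q-1)/100$, $h=\lfloor\epsilon^2m/4\rfloor$ and $I=\{i\le h:\sigma_i>0\}$. Let $W$ be the matrix with rows $u_i^TZ_1/(\sqrt m\,\sigma_i)$, $i\in I$. For a constant $L=L(q)$, let
\[
M^\dagger=\sum_{i:\ \sigma_i>L\sigma_h}\sigma_i^{-1}v_iu_i^T,\qquad A=I_d-\frac1mZ_2^TM^\dagger Z_1 .
\]
The matrix $W$ extracts and standardizes the components above the resolution limit, and $A$ removes them.

A \emph{filter} is a function $w$ on $(0,\infty)$ which is constant on each band and satisfies $0\le w(\sigma)\le\sigma$. The statistics and their scales are
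\begin{align*}
Q_w&=\sum_{i\in I}w(\sigma_i)(WY_1)_i(WY_2)_i, & s_w&=\Big(\sum_{i\in I}w(\sigma_i)^2\Big)^{1/2},\\
Q_0&=Y_1^TAY_2, & s_0&=\sqrt m\,\sigma_h .
\end{align*}
The block rejects if
\begin{equation}\label{eq:reject}
Q_w>C_1m\eta^2+\beta s_w\qquad\text{or}\qquad Q_0>C_1m\eta^2+\beta s_0 ,
\end{equation}
where $C_1=C_1(q)$ and $\beta=\beta(q,\alpha)$.

The full test uses $\lceil48\log(1/\alpha)\rceil$ disjoint blocks, with $m$ as large as possible, and rejects if one of them does. If $m$ is smaller than a constant $m_0(q,\alpha)$, it never rejects. This is the test of Theorem~\ref{thm:main}(ii). Only its filter depends on the instance.

\subsection{Adaptation}\label{sse:adapt}

For $\eta=0$ the filter can be learned. Let $I_b$ be the set of $i\in I$ with $\sigma_i$ in band $b$, and $\widehat B$ the number of nonempty $I_b$. For these bands put
\[
\xi_b=|I_b|^{-1/2}\sum_{i\in I_b}(WY_1)_i(WY_2)_i ,
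\]
and define $\xi_b'$ in the same way from $Y_3,Y_4$. The test $T_{\rm ad}$ is obtained by replacing the first condition in \eqref{eq:reject} with
\[
\sum_b\xi_b\xi_b'>\beta\widehat B^{1/2}.
\]
It depends only on $q$ and $\alpha$, and requires one singular value decomposition per block.

Let $B_n(\Sigma)$ be the number of bands that contain one of $\lambda_1,\dots,\lambda_{n\wedge d}$. It is at most $2+\log_q(\lambda_1/\lambda_{n\wedge d})$.

\begin{theorem}\label{thm:adapt}
Let $\eta=0$, $q\in(1,2]$ and $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[(i)] The test $T_{\rm ad}$ has level $\alpha$. Its power is at least $1-\alpha$ at every $(\mu,\Sigma)$ such that
\[
n\ge C_{q,\alpha}\,B_n(\Sigma)^{1/4}\,n_q(\mu,\Sigma,0).
\]
\item[(ii)] Let $B$ be a perfect square and $r\ge B$ an integer. There are a matrix $\Sigma$ with $B$ occupied bands and a finite set of means, each with $n_q(\mu,\Sigma,0)\le r$, such that every level $\alpha$ test has power at most $\alpha+n/(B^{1/4}r)$ at one of these means.
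\end{enumerate}
\end{theorem}

Suppose that some level $\alpha$ test with $n_0$ observations has power $2\alpha$ throughout $\cV_{q^5}(\mu,\Sigma)$. By Theorems~\ref{thm:main}(i) and~\ref{thm:adapt}(i), $T_{\rm ad}$ then has power $1-\alpha$ at $(\mu,\Sigma)$ as soon as $n\ge C'_{q,\alpha}B_n(\Sigma)^{1/4}n_0$. When $\lambda_1/\lambda_{n\wedge d}$ is polynomial in $n$, the loss is at most of order $(\log n)^{1/4}$.

\subsection{Concluding remarks}

\paragraph{A technical discussion point: why bands?} Theorem~\ref{thm:lower} involves only rotations, whereas Theorem~\ref{thm:main} also perturbs the spectrum. A statistician who knows exactly which of many close eigenvalues carry the signal can use this information once $n$ is very large. No single test can compete with such a statistician: the proof of Theorem~\ref{thm:adapt}(ii) works equally well with $d$ distinct eigenvalues in one band, where the factor becomes $d^{1/4}$. Allowing a small relative perturbation removes this effect.

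\paragraph{Perspectives.} Several questions are not settled here.
\begin{itemize}
\item For $\eta>0$, our two bounds match up to a constant factor in $\eta$. They do not describe the finer regime $\|\mu\|-\eta\ll\eta$, and Theorem~\ref{thm:adapt} covers only $\eta=0$.
\item We have not optimized the constants or their dependence on $\alpha$. A practical version of the tests should avoid the repeated sample splitting.
\item The upper bound uses the symmetry of the Gaussian law under sign changes of the principal coordinates. A version for bounded data, and hence for kernel mean embeddings, would need another argument.
\end{itemize}

\section{Proofs}\label{se:proofs}

We write $\TV(X,X')$ for the total variation distance between the laws of $X$ and $X'$. The letters $c,C$ denote positive constants that may change from line to line. They are numerical in Sections~\ref{sse:p1} to~\ref{sse:p3}, and may depend on $q$ afterwards. Two auxiliary lemmas are proved in Section~\ref{sse:add}.

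\subsection{Proof of Theorem~\ref{thm:lower}}\label{sse:p1}

Let $e=n^{-1/2}(1,\dots,1)^T$ and $\theta_j=\sqrt n\,\mu_j$. In the eigenbasis, the columns of the data matrix are $v_j=\theta_je+\sqrt{\lambda_j}\,g_j$, where the $g_j$ are independent standard Gaussian vectors of $\R^n$. The Gram matrix is $K_\theta=\sum_jv_jv_j^T$.

Averaging a test over all rotations of the data gives a randomized level $\alpha$ test which depends only on the Gram matrix. It therefore suffices to find $\theta'$ with $\|\theta'\|^2\le n\eta^2$ such that $\TV(K_\theta,K_{\theta'})$ is at most the second term of \eqref{eq:lower}.

We use two tools. The first is a form of the classical random sign argument.

\begin{lemma}\label{lem:signs}
For all $\theta,\theta'\in\R^d$, $\ \TV(K_\theta,K_{\theta'})\le\big(\sum_j(\theta_j^2-\theta_j'^2)^2/\lambda_j^2\big)^{1/2}$.
\end{lemma}

The second says that a column of small variance is hidden by the other columns.

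\begin{proposition}\label{prop:hide}
There is a numerical constant $C_2$ with the following property. Let $\tau>0$, let $N=\sum_{j\in J}\lambda_jg_jg_j^T$, and assume that $F_J^2:=\sum_{j\in J}\min(\lambda_j,\tau)^2\ge C_2n\tau^2$. Let $0<s\le\tau$ and $\vartheta\in\R$. If $v\sim\cN(\vartheta e,sI_n)$ and $v_0\sim\cN(0,sI_n)$ are independent of $N$, then
\[
\TV(N+vv^T,\ N+v_0v_0^T)\le C\vartheta^2/F_J .
\]
\end{proposition}

Take $C_0=2C_2$ and write $\bar\lambda_j=\min(\lambda_j,\tau)$. We modify $\theta$ in three steps.

\emph{Step 1.} Set to zero the $\theta_j$ with $j\in\cR$ and $\lambda_j>\tau$. By Lemma~\ref{lem:signs}, the cost in total variation is at most $n$ times the first term in the bracket of \eqref{eq:lower}. The squared norm is now at most $n\eta^2+D$, where $D=\sum_{j\in\cR,\,\lambda_j\le\tau}\theta_j^2$. If $D=0$ we are done, so assume $D>0$. Then $\tau>0$.

\emph{Step 2.} For every $j$, decrease $\theta_j^2$ by $\min(\theta_j^2,\,2D\bar\lambda_j^2/F^2)$. By Lemma~\ref{lem:signs} the cost is at most $2D/F$. Let $J$ be the set of indices for which $\theta_j$ is now zero. If $\sum_{j\notin J}\bar\lambda_j^2\ge F^2/2$, the squared norm has decreased by at least $D$ and we are done.

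\emph{Step 3.} Otherwise $F_J^2\ge F^2/2\ge C_2n\tau^2$. Every $j\in\cR\setminus J$ has $\lambda_j\le\tau$. Set these $\theta_j$ to zero one at a time. At each stage the Gram matrix is $N+v_jv_j^T$ plus an independent matrix, so Proposition~\ref{prop:hide} bounds the cost by $C\theta_j^2/F$. The total cost is at most $CD/F$, and the final squared norm is at most $n\eta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}\label{sse:p2}

We reduce to isotropic noise by revealing some side information, and then use a second moment bound. Let $k\ge8n$, and let $\Omega$ be an $n\times n$ standard Wishart matrix with $k$ degrees of freedom. For $x\in\R^n$, the law of $\Omega+xx^T$ has density
\[
\ell_x(Y)=(1-x^TY^{-1}x)_+^{(k-n-1)/2}\,e^{\|x\|^2/2}
\]
with respect to that of $\Omega$.

\begin{lemma}\label{lem:wishart}
If $\|x'\|^2\le k/8$, then
\[
1\le\E[\ell_x(\Omega)\ell_{x'}(\Omega)]\le\exp\Big(\frac{2\langle x,x'\rangle^2}k+\frac{8\|x\|^2\|x'\|^2}{k^2}\Big).
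\]
\end{lemma}

\paragraph{Splitting the noise.} List $J$ by decreasing eigenvalue and cut it into consecutive groups of sizes $m_l=2^l\cdot8n$, $l=0,1,\dots$, discarding a last incomplete group. For $C_2\ge16$ the first group is complete, since $|J|\ge F_J^2/\tau^2$. Let $a_l$ be the smallest value of $\min(\lambda_j,\tau)$ in group $l$, and put
\[
\Phi^2=\sum_lm_la_l^2,\qquad p_l=m_la_l^2/\Phi^2 .
\]
Group $l+1$, complete or not, contributes at most $2m_la_l^2$ to $F_J^2$. Hence $F_J^2\le8n\tau^2+2\Phi^2$, which gives $\Phi\ge F_J/2$. We choose $C_2$ so large that $s\sqrt n/\Phi\le1/400$. It suffices to prove the bound $C\vartheta^2/\Phi$, and we may assume $\vartheta^2/\Phi\le1/400$.

Let $N_l$ be the part of $N$ coming from group $l$. Since $\sum_lp_l=1$, the matrix $N+vv^T$ is the sum of the matrices $N_l+p_lvv^T$ and of an independent remainder. We reveal each of these matrices.

\paragraph{Each group is a mixture of Wishart matrices.} Let $H$ be the $n\times m_l$ matrix whose columns are the $\sqrt{\lambda_j}g_j$ of group $l$, and $\Lambda_l$ the diagonal matrix of the corresponding eigenvalues. Write $H=N_l^{1/2}O_l$ with $O_lO_l^T=I_n$. In these coordinates, Lebesgue measure is proportional to $(\det N_l)^{(m_l-n-1)/2}\,dN_l\,dO_l$, where $dO_l$ is the invariant measure (Muirhead, 1982, Chapter~2). The density of $H$ is proportional to
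\[
\exp\big(-\tfrac12\tr(H\Lambda_l^{-1}H^T)\big)=\exp\big(-\tfrac12\tr(N_l\Psi_l)\big),\qquad\Psi_l=O_l\Lambda_l^{-1}O_l^T\preceq a_l^{-1}I_n .
\]
Therefore $\Omega_l=\Psi_l^{1/2}N_l\Psi_l^{1/2}$ is standard Wishart with $m_l$ degrees of freedom, and is independent of $\Psi_l$. The law of $\Psi_l$ is invariant under orthogonal conjugation.

We reveal the $\Psi_l$ as well. The observation is then equivalent to
\[
(\Psi_l,\ \Omega_l+x_lx_l^T)_l,\qquad x_l=\sqrt{p_l}\,\Psi_l^{1/2}v .
\]
Let $P_\vartheta$ be its law when $v\sim\pi_\vartheta:=\cN(\vartheta e,sI_n)$. It suffices to bound $\TV(P_\vartheta,P_0)$. Let $P_\circ$ be its law when $v=0$. For a fixed $v$, the density with respect to $P_\circ$ is $L_v=\prod_l\ell_{x_l}$, which is even in $v$.

\paragraph{The second moment kernel.} Put
\[
\cK(v,v')=\E_{P_\circ}[(L_v-1)(L_{v'}-1)],\qquad\cB=\{v:\ \|v\|^2\le\Phi\sqrt n/8\}.
\]
The expectation in Lemma~\ref{lem:wishart} depends only on $\|x\|$, $\|x'\|$ and $\langle x,x'\rangle$. By the invariance of the laws of the $\Psi_l$, it follows that $\cK$ is invariant under simultaneous rotations of $v$ and $v'$. We claim that, with $\varepsilon=(\vartheta^2+s\sqrt n)/\Phi\le1/200$,
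\begin{equation}\label{eq:kernel}
\|\cK\,\mathbf 1_{\cB\times\cB}\|_{L^2(\pi_\vartheta\otimes\pi_\vartheta)}\le C\varepsilon^2 .
\end{equation}

Note that $p_l/a_l=\sqrt{m_lp_l}/\Phi$. For $v\in\cB$ this gives $\|x_l\|^2\le\sqrt{m_ln}/8\le m_l/8$. Apply Lemma~\ref{lem:wishart} to each group, conditionally on the $\Psi_l$, and then Jensen's inequality with weights $p_l$. On $\cB\times\cB$ we obtain
\[
0\le\cK\le\E_\Psi\sum_lp_l\big(e^{\Xi(a_l\Psi_l)}-1\big),\qquad\Xi(T):=\frac{2(v^TTv')^2+\|v\|^2\|v'\|^2/n}{\Phi^2}.
\]
Since $e^\Xi-1\le\Xi e^\Xi$, it is enough to show that $\|\Xi(T)\|_{L^4}\le C\varepsilon^2$ and $\|e^{\Xi(T)}\mathbf 1_{\cB\times\cB}\|_{L^4}\le C$ for each fixed $0\prec T\preceq I_n$.

We have $\E(v^TTv')^2\le\|\E vv^T\|_2^2\le\varepsilon^2\Phi^2$ and $\E\|v\|^2\le\sqrt n\,\varepsilon\Phi$. Hence $\E\,\Xi\le3\varepsilon^2$. As $\Xi$ is a nonnegative polynomial of degree four in Gaussian variables, its $L^4$ and $L^1$ norms are comparable (Janson, 1997, Chapter~5). This gives the first bound.

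For the second, write $v=\vartheta e+\sqrt s\,g$ and $v'=\vartheta e+\sqrt s\,g'$. Then
\[
v^TTv'=\vartheta^2e^TTe+\vartheta\sqrt s\,e^TTg'+\sqrt s\,g^TTv' .
\]
The variables $\zeta_1=e^TTg'/\|Te\|$ and $\zeta_2=g^TTv'/\|Tv'\|$ are standard normal. On $\cB\times\cB$ we have $s\|v'\|^2\le\varepsilon\Phi^2$, so
\[
\Xi\le6(\varepsilon^2+\varepsilon^2\zeta_1^2+\varepsilon\zeta_2^2)+1 .
\]
The second bound follows from the Cauchy--Schwarz inequality and $\varepsilon\le1/200$. This proves \eqref{eq:kernel}.

\paragraph{The case $\vartheta^2\ge s\sqrt n$.} Markov's inequality gives $\pi_\vartheta(\cB^c)\le8\varepsilon$. Therefore
\[
2\TV(P_\vartheta,P_\circ)=\E_{P_\circ}\Big|\int(L_v-1)\,d\pi_\vartheta\Big|\le\Big(\iint_{\cB\times\cB}\cK\,d\pi_\vartheta\,d\pi_\vartheta\Big)^{1/2}+2\pi_\vartheta(\cB^c)\le C\varepsilon .
\]
The same bound holds for $P_0$. Since $\varepsilon\le2\vartheta^2/\Phi$, the triangle inequality concludes.

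\paragraph{The case $\vartheta^2<s\sqrt n$.} Here a comparison with $P_\circ$ is too crude, and we average over the direction $e$. Put $z=\vartheta^2/s<\sqrt n$ and $\varepsilon_0=s\sqrt n/\Phi$. For a unit vector $u$ let
\[
f_u(v)=e^{-z/2}\cosh(\vartheta\langle v,u\rangle/s)-1 .
\]
Then $\int f_u\,d\pi_0=0$ and $\int f_uf_{u'}\,d\pi_0=\cosh(z\langle u,u'\rangle)-1$. As $L_v$ is even in $v$,
\begin{align}
2\TV(P_\vartheta,P_0)&=\E_{P_\circ}\Big|\int f_e(v)(L_v-1)\,d\pi_0\Big|\notag\\
&\le\Big(\iint_{\cB\times\cB}f_e(v)f_e(v')\,\cK\,d\pi_0\,d\pi_0\Big)^{1/2}+2\|f_e\|_{L^2(\pi_0)}\,\pi_0(\cB^c)^{1/2}.\label{eq:twoterms}
\end{align}
By rotation invariance, the double integral does not depend on the unit vector $e$. We may thus replace $f_e(v)f_e(v')$ by $\E_u[f_u(v)f_u(v')]$, with $u$ uniform on the sphere. The squared norm of this function in $L^2(\pi_0\otimes\pi_0)$ is
\[
\E_{u,u'}\big(\cosh(z\langle u,u'\rangle)-1\big)^2\le Cz^4/n^2 .
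\]
Indeed, the Taylor series of $(\cosh x-1)^2$ has nonnegative coefficients and starts at $x^4$, the even moments of $\langle u,u'\rangle$ are at most those of $\cN(0,1/n)$, and $z\le\sqrt n$. By the Cauchy--Schwarz inequality and \eqref{eq:kernel} for $\pi_0$, the double integral is at most $C\varepsilon_0^2z^2/n=C\vartheta^4/\Phi^2$.

For the last term of \eqref{eq:twoterms}, we have $\|f_e\|_{L^2(\pi_0)}\le ze^{n/2}$ and
\[
\pi_0(\cB^c)=\Prob\big(\chi_n^2>n/(8\varepsilon_0)\big)\le2^{n/2}e^{-n/(32\varepsilon_0)} .
\]
That term is therefore at most $2ze^{-n/(128\varepsilon_0)}\le256\,z\varepsilon_0/n\le256\,\vartheta^2/\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sse:p3}

If $n_q=\infty$, the instance belongs to the null and there is nothing to prove. Otherwise put $r=n_q-1$. We may assume $r\ge1024\,C_0n$, the claim being trivial in the other case. Write $\tau=\tau(r)$, and let $\cR$ be a set of bands attaining $S(r)<1/r$.

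We build a neighbor in which the signal of band $b$ is spread over about $k_b$ directions. A band containing $l$ eigenvalues sends $\lfloor l/9\rfloor$ of their indices to each of the eight other bands at distance at most four, and keeps the rest. An occupied band $b$ then holds $k'_b\ge1$ indices. One of the nine bands counted by $k_b$ contains at least $k_b/9$ eigenvalues, so
\[
k_b'\ge\max(1,\lfloor k_b/81\rfloor)\ge k_b/162 .
\]
For each index $j$ held by band $b$, put $\lambda_j'=q^b$. Put $\mu_j'^2=E_b/k_b'$ if $b$ is occupied, and $\mu'_j=0$ otherwise. Each eigenvalue has changed by a factor at most $q^5$, and this remains true after sorting. Each part of the signal has moved by a factor at most $q$. So $(\mu',\Sigma')$ and all its rotations belong to $\cV_{q^5}(\mu,\Sigma)$.

Since $q^5\le32$, we have $\sum_j\min(\lambda_j',\tau)^2\ge r\tau^2/1024\ge C_0n\tau^2$. Apply Theorem~\ref{thm:lower} to $(\mu',\Sigma')$ and to the indices held by the bands of $\cR$. The sum of $\mu_j'^4/\lambda_j'^2$ over band $b$ is $E_b^2/(q^{2b}k'_b)$, so the bracket in \eqref{eq:lower} is at most $32S(r)<32/r$. \qed

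\subsection{Properties of the cross-data matrix}\label{sse:p4}

Let $(\mu,\Sigma)$ be arbitrary, with $\Sigma$ diagonal, and assume $h\ge1$. If $d<h$, we add coordinates with zero mean and zero variance, which changes none of the statistics. Write $Z_i=G_i\Sigma^{1/2}$, where $G_1,G_2$ are independent standard Gaussian matrices. Let $\Sigma_>$ be $\Sigma$ with its first $h$ diagonal entries set to zero, and put
\[
\omega=\lambda_h+\|\Sigma_>\|_2/\sqrt m,\qquad t=L_0\,\omega ,
\]
where $L_0=L_0(q)\ge1$. Split $\mu=\mu_++\mu_-$ according to whether $\lambda_j>t$ or $\lambda_j\le t$, and put
\[
\chi=t\sum_{j:\ \lambda_j>t}\mu_j^2/\lambda_j\ \le\ \|\mu_+\|^2 .
\]

\begin{proposition}\label{prop:cross}
The constants $L_0$ and $L$ can be chosen so that there are events $\cG'\subset\cG$, of probability at least $1-Ce^{-cm}$, with the following properties. The event $\cG$ is unchanged when the same columns of $G_1$ and $G_2$ change sign. On $\cG$:
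\begin{enumerate}
\item[(a)] $c\omega\le\sigma_h\le C\omega$. For $i\le h$ we have $\sigma_i\le2\lambda_i+C\omega$, and $\sigma_i/\lambda_i\in[q^{-1},q]$ whenever $\max(\sigma_i,\lambda_i)>t$.
\item[(b)] $\|W\Sigma^{1/2}\|_\op\le C$.
\item[(c)] If $\lambda_j>t$, the sum of $(W\Sigma^{1/2})_{ij}^2$ over the $i\in I$ with $\sigma_i/\lambda_j\in[q^{-1},q]$ is at least $1/16$.
\end{enumerate}
On $\cG'$, in addition:
\begin{enumerate}
\item[(d)] $\sum_{i\in I}\sigma_i(W\mu)_i^2\le C\|\mu\|^2$.
\item[(e)] $\|\Sigma^{1/2}A\Sigma^{1/2}\|_2\le C\sqrt m\,\omega$, and
\begin{gather*}
\big|\mu^TA\mu-\|\mu_-\|^2\big|\le\tfrac12\|\mu_-\|^2+C\chi,\\
\|\Sigma^{1/2}A\mu\|^2+\|\Sigma^{1/2}A^T\mu\|^2\le C\omega(\|\mu_-\|^2+\chi).
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
We use two standard facts about a standard Gaussian matrix $G$ with $m$ rows.
\begin{itemize}
\item[(G1)] If $G$ has $h\le\epsilon^2m/4$ columns, the singular values of $G/\sqrt m$ lie in $[1-\epsilon,1+\epsilon]$ with probability at least $1-2e^{-\epsilon^2m/8}$ (Davidson and Szarek, 2001).
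\item[(G2)] For a fixed matrix $P$, with probability at least $1-2e^{-m}$, all unit vectors $y\in\R^m$ satisfy $\big|\|P^TG^Ty\|-\|P\|_2\big|\le C\sqrt m\|P\|_\op$. This is the two-sided Chevet inequality (Vershynin, 2018, Chapter~11) combined with Gaussian concentration.
\end{itemize}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_h)$, and let $\Gamma_i$ consist of the first $h$ columns of $G_i/\sqrt m$. Put
\[
H_i=G_i\Sigma/\sqrt m,\qquad T_i=G_i\Sigma_>/\sqrt m,\qquad\Delta=G_1T_2^T/\sqrt m ,
\]
so that $M=\Gamma_1\Lambda\Gamma_2^T+\Delta$. Define $\cG$ by three conditions: the singular values of $\Gamma_1,\Gamma_2$ lie in $[1-\epsilon,1+\epsilon]$; the operator norms of $T_1,T_2,\Delta$ are at most $C\omega$; and $\sigma_h\ge c\omega$. These conditions are invariant under the sign changes.

\emph{Probability of $\cG$.} The first condition follows from (G1), and the bounds on $T_1,T_2$ from (G2). For $\Delta$, apply (G2) to $G_1$ given $G_2$, and use $\|T_2\|_2\le\sqrt m\|T_2\|_\op$. For the last condition we may assume $\omega>0$. Since $H_2H_2^T=\Gamma_2\Lambda^2\Gamma_2^T+T_2T_2^T$, facts (G1) and (G2) show that the $h$-th singular value of $H_2$ is at least
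\[
\max\big(\lambda_h/2,\ \|\Sigma_>\|_2/\sqrt m-C\lambda_h\big)\ge c\omega .
\]
Now $M=G_1H_2^T/\sqrt m$. Applying (G1) to the restriction of $G_1$ to the span of the first $h$ right singular vectors of $H_2$ gives $\sigma_h\ge c\omega$.

\emph{Proof of (a).} On $\cG$, Weyl's inequality gives $|\sigma_i-\lambda_i|\le3\epsilon\lambda_i+\|\Delta\|_\op$ for $i\le h$. In particular $\sigma_h\le C\omega$. Choose $L_0$ so that $\|\Delta\|_\op\le\epsilon t$ and $\sigma_h\le t/4$ on $\cG$, and then $L$ so that $L\sigma_h\ge8t$. If $\max(\sigma_i,\lambda_i)>t$, then $|\sigma_i-\lambda_i|\le4\epsilon\max(\sigma_i,\lambda_i)$. This suffices, since $1-4\epsilon\ge1/q$.

\emph{Proof of (b).} Let $J_i$ be the $d\times m$ matrix whose first $h$ rows form $(\Gamma_i^T\Gamma_i)^{-1}\Gamma_i^T$ and whose other rows vanish. Then $\|J_i\|_\op\le2$ and
\begin{equation}\label{eq:decomp}
H_1=MJ_2^T+O(\omega),\qquad H_2^T=J_1M+O(\omega),\qquad\Sigma=J_1MJ_2^T+O(\omega),
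\end{equation}
where $O(\omega)$ denotes a matrix of operator norm at most $C\omega$. Let $U$ and $V$ have columns $u_i$ and $v_i$, $i\in I$, and let $D=\diag(\sigma_i)_{i\in I}$. Then
\[
W\Sigma^{1/2}=D^{-1}U^TH_1=V^TJ_2^T+D^{-1}U^TO(\omega).
\]
The last term is zero if $\omega=0$. Otherwise it is bounded, because $\sigma_h\ge c\omega$.

\emph{Proof of (c).} Since $\lambda_j>t\ge\lambda_h$, we have $j<h$. Let $\gamma_i$ and $\tilde\gamma_i$ be the $j$-th columns of $\Gamma_i$ and $J_i^T$. Then $\|\gamma_i-\tilde\gamma_i\|\le3\epsilon$ and $M\tilde\gamma_2=\lambda_j\gamma_1+\Delta\tilde\gamma_2$, with a similar identity for $M^T\tilde\gamma_1$. Therefore
\[
\|M\tilde\gamma_2-\lambda_j\tilde\gamma_1\|\le5\epsilon\lambda_j,\qquad\|M^T\tilde\gamma_1-\lambda_j\tilde\gamma_2\|\le5\epsilon\lambda_j .
\]
Write these inequalities in the coordinates $a_i=\langle u_i,\tilde\gamma_1\rangle$ and $a_i'=\langle v_i,\tilde\gamma_2\rangle$, $i\le m$. Taking their sum and difference shows that the vectors with entries $(\sigma_i-\lambda_j)(a_i+a_i')$ and $(\sigma_i+\lambda_j)(a_i-a_i')$ have norm at most $10\epsilon\lambda_j$. The same then holds for the vector with entries $(\sigma_i-\lambda_j)a_i$.

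It follows that the projection of $\gamma_1$ on the $u_i$ with $\sigma_i/\lambda_j\notin[q^{-1},q]$ has norm at most $3\epsilon+10\epsilon/(1-q^{-1})\le1/4$. Its projection on the remaining $u_i$ has norm at least $1/2$. These remaining indices satisfy $\sigma_i>t/2\ge\sigma_h$, so they belong to $I$. We conclude with the identity $(W\Sigma^{1/2})_{ij}=\lambda_j\langle u_i,\gamma_1\rangle/\sigma_i$.

\emph{Proof of (d).} Put $z_i=Z_i\mu_-/\sqrt m$, and let $\cG'$ be the part of $\cG$ on which $\|z_i\|^2\le2t\|\mu_-\|^2$ for $i=1,2$. Since $\mu_-^T\Sigma\mu_-\le t\|\mu_-\|^2$, a chi-squared tail bound gives its probability. We have $\|D^{1/2}W\mu_-\|=\|D^{-1/2}U^Tz_1\|\le C\|\mu_-\|$; note that $\mu_-=0$ if $\omega=0$.

The vector $\mu_+$ is supported on the first $h$ coordinates. On these coordinates $D^{1/2}W$ acts as $D^{-1/2}P\Lambda^{1/2}$, where $P=U^T\Gamma_1$. The squared operator norm of this matrix is the spectral radius of $(D^{-1}P\Lambda)P^T$, which is bounded by (b).

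\emph{Proof of (e).} Let $R=\Sigma^{1/2}A\Sigma^{1/2}=\Sigma-H_2^TM^\dagger H_1$. The matrices $MM^\dagger$ and $M^\dagger M$ are orthogonal projections, and $\|M-MM^\dagger M\|_\op\le L\sigma_h$. If $\omega>0$, we also have $\|M^\dagger\|_\op\le1/(8t)$. Substituting \eqref{eq:decomp} gives
\[
\|R\|_\op\le C\omega,\qquad\|H_2^TM^\dagger\|_\op+\|M^\dagger H_1\|_\op\le C .
\]
Since $R-\Sigma_>$ has rank at most $2h$, we get $\|R\|_2\le\|\Sigma_>\|_2+C\sqrt h\,\omega\le C\sqrt m\,\omega$. Next,
\begin{gather*}
\big|\mu_-^TA\mu_--\|\mu_-\|^2\big|=|z_2^TM^\dagger z_1|\le\tfrac14\|\mu_-\|^2,\\
\|\Sigma^{1/2}A\mu_-\|=\|\Sigma^{1/2}\mu_--H_2^TM^\dagger z_1\|\le C\sqrt t\,\|\mu_-\|,
\end{gather*}
and the second bound also holds for $A^T$. Write $\mu_+=\Sigma^{1/2}x$ with $t\|x\|^2=\chi$. Then $|\mu_+^TA\mu_+|=|x^TRx|\le C\chi$, and $\|Rx\|^2+\|R^Tx\|^2\le C\omega\chi$. The two cross terms in $\mu^TA\mu$ are together at most $C\sqrt\chi\,\|\mu_-\|\le\frac14\|\mu_-\|^2+C\chi$. Adding these estimates proves (e).
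\end{proof}

Denote by $\bar Q_w$ and $\bar Q_0$ the expectations of $Q_w$ and $Q_0$ given $(Z_1,Z_2)$. All variances below are conditional on $(Z_1,Z_2)$. For a fixed matrix $P$,
\[
\Var(Y_1^TPY_2)=\|\Sigma^{1/2}P\Sigma^{1/2}\|_2^2+m\|\Sigma^{1/2}P\mu\|^2+m\|\Sigma^{1/2}P^T\mu\|^2 .
\]
Put $y=\sqrt m\,W\mu$. By (b), on $\cG$ and for any real numbers $w_i$,
\begin{equation}\label{eq:vargen}
\Var\Big(\sum_iw_i(WY_1)_i(WY_2)_i\Big)\le C\sum_iw_i^2(1+y_i^2).
\end{equation}
Since $\bar Q_w=\sum_iw(\sigma_i)y_i^2$, we obtain, on $\cG$ and on $\cG'$ respectively,
\begin{equation}\label{eq:var}
\Var Q_w\le C(s_w^2+s_w\bar Q_w),\qquad\Var Q_0\le C\big(s_0^2+s_0\,m(\|\mu_-\|^2+\chi)\big).
\end{equation}

A strong signal in one band could leak into another band and cancel the signal there. The next lemma excludes this with constant probability.

\begin{lemma}\label{lem:signal}
Let $w$ be a filter, and $\underline w(\lambda)$ its minimum on $[\lambda/q,q\lambda]$. Conditionally on $\cG$, with probability at least $1/12$,
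\[
\bar Q_w\ge\frac m{32}\sum_{j:\ \lambda_j>t}\frac{\underline w(\lambda_j)}{\lambda_j}\,\mu_j^2 .
\]
\end{lemma}

\begin{proof}
For each $j$, multiply the $j$-th columns of $G_1$ and $G_2$ by the same independent uniform sign. This preserves their joint law, the matrix $M$ and the event $\cG$. It multiplies the $j$-th column of $W$ by that sign. As a function of the signs, $\bar Q_w$ is the squared Euclidean norm of a Rademacher sum of vectors, so its second moment is at most three times its squared mean. Its mean is $m\sum_j\mu_j^2\sum_iw(\sigma_i)W_{ij}^2$, which by (c) is at least twice the stated bound. The Paley--Zygmund inequality concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sse:p5}

\paragraph{Level.} Let $\|\mu\|\le\eta$, and let $(Q,s)$ denote either $(Q_w,s_w)$ or $(Q_0,s_0)$. By (d), (e) and \eqref{eq:var}, for $C_1$ large enough we have on $\cG'$
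\[
\bar Q\le(C_1-1)m\eta^2,\qquad\Var Q\le C(s^2+sm\eta^2).
\]
By Chebyshev's inequality, a block rejects with probability at most $C/\beta+Ce^{-cm}$ for $\beta\ge1$. For $\beta$ and $m_0$ large enough, a union bound over the blocks gives level $\alpha$, whatever the filter. We also take $m_0$ so large that $\Prob(\cG')\ge1/2$.

\paragraph{Power: preliminaries.} We now denote by $(\mu^0,\Sigma^0)$ the center of the neighborhood, and by $(\mu,\Sigma)\in\cV_q(\mu^0,\Sigma^0)$ the true parameter. Put
\[
\eta'=C_q\eta,\qquad r=n_q(\mu^0,\Sigma^0,\eta'),\qquad\tau=\tau(r),\qquad F=\sqrt r\,\tau .
\]
The quantities $E_b,k_b,\tau,F$ refer to the center, and $\omega,t,\mu_-,\chi$ to the true parameter.

We may assume that $m/r$ exceeds any fixed constant. In particular $h>r$ and $h\ge cm$. If $\tau>0$, at most $r$ eigenvalues of $\Sigma^0$ are larger than $\tau$. Hence both $h(\lambda_h^0)^2$ and $\sum_{j>h}(\lambda_j^0)^2$ are at most $F^2$. If $\tau=0$, then $d<h$ and $\omega=0$. As $\lambda_j\le2\lambda_j^0$, in both cases
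\begin{equation}\label{eq:omega}
\omega\le4F/\sqrt h,\qquad\text{and so}\qquad t\le4L_0\,\tau\sqrt{r/h}\le\tau/4 .
\end{equation}

We will define a filter $w$ from the center alone. We will then show that, with probability at least $1/24$, one of the two pairs $(Q,s)$ satisfies
\begin{equation}\label{eq:goal}
\bar Q>0,\qquad\bar Q\ge cm\max(s/r,\ \eta'^2),\qquad\Var Q\le C(s^2+s\bar Q),
\end{equation}
where $c,C$ do not depend on $C_q$ or $\beta$. This is sufficient. Indeed, for $C_q$ and $m/r$ large enough, the threshold in \eqref{eq:reject} is then at most $\bar Q/2$, and Chebyshev's inequality gives rejection with conditional probability at least $1/2$. Each block thus rejects with probability at least $1/48$, and the full test with probability at least $1-\alpha$.

Let $E=\sum_{b:\,q^b\le\tau}E_b$. We distinguish two cases.

\paragraph{Case 1: $E\ge F/(2r)$ and $E>\eta'^2/2$.} Take $w=\min(q^b,\tau)$ on band $b$. By (a) and \eqref{eq:omega}, on $\cG$ we have $s_w^2\le C(F^2+h\omega^2)\le CF^2$ and $s_0\le CF$. Put
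\[
E_+=\sum_{j:\ \lambda_j>t}\min(1,\tau/\lambda_j)\,\mu_j^2 ,
\]
and let $c_1\le1/8$ be a small constant.

Suppose first that $E_+\ge c_1E$. Since $\underline w(\lambda)\ge\min(\lambda,\tau)/4$, Lemma~\ref{lem:signal} gives $\bar Q_w\ge cmE$ with probability at least $1/24$. So $Q_w$ satisfies \eqref{eq:goal}.

Suppose now that $E_+<c_1E$. By the definition of $\cV_q$, the true signal has squared norm at least $E$ on the eigenvalues $\lambda_j\le4\tau$. At most $4E_+\le E/2$ of it lies above $t$, so $\|\mu_-\|^2\ge E/2$. Moreover $t\le\tau$ implies $\chi\le E_+\le2c_1\|\mu_-\|^2$. For $c_1$ small enough, (e) gives $\bar Q_0\ge m\|\mu_-\|^2/4$ on $\cG'$. Together with \eqref{eq:var}, this shows that $Q_0$ satisfies \eqref{eq:goal}.

\paragraph{Case 2: $E<F/(2r)$ or $E\le\eta'^2/2$.} Call an occupied band \emph{high} if $q^b>\tau$. For every set $\mathcal A$ of high bands with $\sum_{b\in\mathcal A}E_b\le\eta'^2/2$,
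\begin{equation}\label{eq:high}
\sum_{b\text{ high},\ b\notin\mathcal A}\frac{E_b^2}{q^{2b}k_b}\ge\frac1{4r^2}.
\end{equation}
This follows from $S(r)\ge1/r$. If $E\le\eta'^2/2$, take for $\cR$ the high bands outside $\mathcal A$. Otherwise take all the bands outside $\mathcal A$.

Order the high bands by decreasing $\phi_b=E_b/(q^{2b}k_b)$. By \eqref{eq:high}, there is a first band at which the cumulative sum of the $E_b$ exceeds $\eta'^2/2$. Let $\phi_*>0$ be its value of $\phi_b$. With sums over the high bands, put
\[
a_b=\min(1,\phi_b/\phi_*),\qquad s_*^2=\sum_ba_b^2q^{2b}k_b .
\]
Applying \eqref{eq:high} with $\mathcal A$ equal to the set of bands that precede this first band gives $\phi_*s_*\ge1/(2r)$. Since $\phi_b\ge\phi_*a_b$, we obtain
\begin{equation}\label{eq:dual}
\sum_ba_bE_b\ge\phi_*s_*^2\ge\frac{s_*}{2r},\qquad\text{and also}\qquad\sum_ba_bE_b>\frac{\eta'^2}2 .
\end{equation}
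Define the filter by
\[
w(\sigma)=\max\{a_bq^{b-2}:\ b\text{ high},\ q^{b-2}\le\sigma<q^{b+3}\},\qquad\max\emptyset=0 .
\]

For a high band, $q^{b-2}>t$ by \eqref{eq:omega}. If $i\in I$ and $\sigma_i\in[q^{b-2},q^{b+3})$, then (a) gives $\lambda_i\in[q^{b-3},q^{b+4})$, and therefore $\lambda_i^0\in[q^{b-4},q^{b+5})$. There are at most $k_b$ such indices, so $s_w\le s_*$ on $\cG$.

The coupling in the definition of $\cV_q$ sends the mass $E_b$ to eigenvalues $\lambda_j\in[q^{b-1},q^{b+2})$. These exceed $t$ and satisfy $\underline w(\lambda_j)/\lambda_j\ge a_b/16$. By Lemma~\ref{lem:signal}, $\bar Q_w\ge cm\sum_ba_bE_b$ with probability at least $1/24$. With \eqref{eq:dual} and \eqref{eq:var}, this gives \eqref{eq:goal} for $Q_w$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

\paragraph{Upper bound.} Given $(Z_1,Z_2)$, the vectors $\xi$ and $\xi'$ are independent with the same law. Their mean $\rho$ has entries $\rho_b=|I_b|^{-1/2}\sum_{i\in I_b}y_i^2$. By \eqref{eq:vargen}, on $\cG$ their covariance matrix satisfies $\Theta\preceq C\diag(1+\rho_b)$. Hence $\langle\xi,\xi'\rangle$ has mean $\|\rho\|^2$ and variance
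\[
2\rho^T\Theta\rho+\tr\Theta^2\le C\sum_b(1+\rho_b^3)\le C(\widehat B+\|\rho\|^3).
\]
Under the null $\rho=0$, and the level is controlled as in Section~\ref{sse:p5}.

For the power, apply Section~\ref{sse:p5} with the true parameter as center. If \eqref{eq:goal} holds for $Q_0$, nothing changes. Suppose that it holds for $Q_w$. Since $w$ is constant on each band, the Cauchy--Schwarz inequality gives $\bar Q_w\le s_w\|\rho\|$. Hence $\|\rho\|\ge cm/r$.

By (a), the singular values larger than $t$ occupy at most $3B_n(\Sigma)$ bands. The other $\sigma_i$, $i\in I$, lie in $[c\omega,L_0\omega]$ and occupy a bounded number of bands. Thus $\widehat B\le CB_n(\Sigma)$. If $m/r$ is a large enough multiple of $B_n(\Sigma)^{1/4}$, the threshold is at most $\|\rho\|^2/2$ and the variance is at most $\|\rho\|^4/8$. The block then rejects with conditional probability at least $1/2$, and we conclude as before.

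\paragraph{Lower bound.} We use a sparse prior of the type considered by Baraud (2002). Let $d=B=p^2$, and let $\Sigma$ have eigenvalues $q^{-5j}$, $j\le d$. Then $k_b=1$ for every occupied band. Divide the coordinates into $p$ groups of size $p$, and put $a=1/(r\sqrt p)$. Independently in each group, choose one coordinate $j$ and one sign uniformly, and set $\mu_j=\pm\sqrt{a\lambda_j}$. All other coordinates are zero. Since $\tau(r)=0$, we have $S(r)=a\sqrt p=1/r$, so $n_q\le r$.

We may assume $na\le1$. The chi-squared divergence between the resulting mixture and $\cN(0,\Sigma)^{\otimes n}$ is
\[
\Big(1+\frac{\cosh(na)-1}p\Big)^p-1\le e^{\cosh(na)-1}-1\le(na)^2 .
\]
The average power of a level $\alpha$ test is therefore at most $\alpha+na=\alpha+n/(B^{1/4}r)$. \qed

\subsection{Additional proofs}\label{sse:add}

\paragraph{Proof of Lemma~\ref{lem:signs}.} The law of $v_jv_j^T$ does not depend on the sign of $\theta_j$, so we may draw these signs independently and uniformly. The variables $\langle v_j,e\rangle/\sqrt{\lambda_j}$ then have densities
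\[
p_z(x)=(2\pi)^{-1/2}e^{-(x^2+z)/2}\cosh(\sqrt z\,x),\qquad z=z_j=\theta_j^2/\lambda_j .
\]
The components of the $v_j$ orthogonal to $e$ are independent of these variables, and their law does not depend on $\theta$.

The score $\partial_z\log p_z(x)=-\frac12+x\tanh(\sqrt z\,x)/(2\sqrt z)$ is even in $x$, so its variance can be computed under $\cN(\sqrt z,1)$. Its derivative in $x$ is at most $\min(|x|,z^{-1/2})$ in absolute value. By the Gaussian Poincar\'e inequality, the Fisher information is at most $\min(1+z,z^{-1})\le2$. Along the segment from $(z_j)$ to $(z'_j)$, parametrized by $[0,1]$, the Fisher information of the product is thus at most $2\sum_j(z_j-z_j')^2$. The total variation distance between the endpoints is at most half the integral of its square root. \qed

\paragraph{Proof of Lemma~\ref{lem:wishart}.} By rotation, assume that $x'=\sqrt s\,e_1$ with $s\le k/8$. Put $\nu=k-n+1$ and $a=\nu/2-1$, and let $f$ be the $\chi^2_\nu$ density. For a positive definite matrix $Y$, let $\psi(Y)=1/(Y^{-1})_{11}$. Then $\ell_{x'}(Y)=g(\psi(Y))$, where
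\[
g(z)=(1-s/z)_+^a\,e^{s/2}=f(z-s)/f(z),\qquad z>0 .
\]
By a change of measure, $\E[\ell_x(\Omega)\ell_{x'}(\Omega)]=\E\,g\big(\psi(\Omega+xx^T)\big)$.

Split $x=(x_1,x_2)$ and $\Omega$ along the first coordinate. The rank-one update formula for a Schur complement reads
\[
\psi(\Omega+xx^T)=\psi(\Omega)+\varrho,\qquad\varrho=\frac{(x_1-x_2^T\Omega_{22}^{-1}\Omega_{21})^2}{1+u},\qquad u=x_2^T\Omega_{22}^{-1}x_2 .
\]
We use three properties of Wishart matrices (Muirhead, 1982, Section~3.2). The variable $\psi(\Omega)$ has law $\chi_\nu^2$ and is independent of $(\Omega_{21},\Omega_{22})$. Given $\Omega_{22}$, we can write $x_2^T\Omega_{22}^{-1}\Omega_{21}=\sqrt u\,\zeta$ with $\zeta$ standard normal. Finally, $\E u=\|x_2\|^2/(k-n)\le2\|x\|^2/k$.

The quantity to bound is therefore $\E\varphi(\varrho)$, where $\varphi(y)=\int g(z)f(z-y)\,dz$. The function $\varphi$ is nondecreasing and $\varphi(0)=1$, which gives the lower bound. Both $g$ and $f$ are log-concave, so $\varphi$ is log-concave by the theorem of Pr\'ekopa (1973). Let $\psi\sim\chi_\nu^2$. Using $\E\psi^{-1}=1/(2a)$, we find
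\[
\varphi'(0)=-\int gf'=\E\Big[\frac12-\frac a{\psi+s}\Big]=a\,\E\frac s{\psi(\psi+s)}\le\frac s{2(\nu-4)}\le\frac sk .
\]
Hence $\varphi(y)\le e^{sy/k}$ for all $y\ge0$.

Finally, $\varrho\le2x_1^2+2\zeta^2\min(u,1)$, and $\E e^{z\zeta^2}\le1+2z$ for $0\le z\le1/4$. Applying this with $z=2s\min(u,1)/k$ gives
\[
\E\varphi(\varrho)\le e^{2sx_1^2/k}\Big(1+\frac{4s}k\,\E u\Big)\le\exp\Big(\frac{2sx_1^2}k+\frac{8s\|x\|^2}{k^2}\Big).
\]
This is the claim, since $sx_1^2=\langle x,x'\rangle^2$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statistica Sinica} 28.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} 6.

Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33.

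Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Brennan, M., Bresler, G. and Huang, B. (2024). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. \emph{Random Structures and Algorithms} 64.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. \emph{Statistica Sinica} 25.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland.

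Dempster, A. P. (1958). A high dimensional two sample significance test. \emph{Annals of Mathematical Statistics} 29.

Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. \emph{Annals of Statistics} 52.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electronic Journal of Statistics} 6.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Annals of Statistics} 48.

Lopes, M., Jacob, L. and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. \emph{Advances in Neural Information Processing Systems} 24.

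Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica} 17.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. \emph{Journal of Machine Learning Research} 24.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing} 46.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

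Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. \emph{Journal of Multivariate Analysis} 101.

\endgroup
\end{document}
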